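\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cat}{cat}
\newcommand{\T}{^{\top}}
\newcommand{\A}{\mathcal{A}}

\title{\LARGE \bf
Smooth Attitude Estimation Using Quantized Sampling Jitter:\\ Global Convergence Up to Three Schedules
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth attitude observers on $SO(3)$ are commonly held to be at best almost globally convergent. This paper determines what remains of this obstruction under irregular sampling. We propose a time-invariant observer with smooth flow and jump maps and a continuous attitude estimate. It uses continuous gyro and accelerometer data, and intermittent measurements of the body-frame velocity and of one inertial vector not collinear with gravity. Suppose that the measurements are exact and that the sampling intervals belong to a known finite set with at least two elements. Then, for suitable gains, each initial state has at most three sampling schedules under which the observer fails to converge. Three is optimal among all observers whose estimate is continuous in time, initial state and schedule. On a connected matrix Lie group with sampled state measurements, the optimal number is the Lusternik--Schnirelmann category. For independent, identically distributed, nonconstant intervals, the attitude observer can be tuned to be globally exponentially stable in mean square, and it tolerates small nonanticipating noise if the velocity is bounded.
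\end{abstract}

\section{Introduction}
Geometric attitude observers, such as the complementary filter \cite{mahony} and its velocity-aided versions \cite{hua}, come with a guarantee of almost global asymptotic stability (AGAS). The word ``almost'' has a topological origin: a continuous vector field on $SO(3)$ has no globally asymptotically stable equilibrium \cite{bhat}, and a similar obstruction holds for differential inclusions \cite{mayhew}. The established remedy is a state-dependent switching mechanism \cite{berkane2017}. It gives global convergence, but the estimate then depends discontinuously on the initial state.

Aiding sensors deliver their data at low and irregular rates, and observers for this situation were developed in \cite{khosravian,berkane2019}. Wang and Tayebi \cite{wt21} treated intermittent velocity and vector measurements with an observer that has smooth flow and jump maps and a continuous attitude estimate. They obtained AGAS from a cascade argument based on \cite{angeli}. For multi-rate vector measurements they later obtained global stability by adding a switching variable \cite{wt24}. Both papers regard AGAS as the limit of smooth time-invariant designs.

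In these works the sampling times come from a nondeterministic timer. An initial state therefore has many solutions, one for each sequence of sampling intervals, or \emph{schedule}. The classical obstruction says that every schedule fails from some initial state. It leaves two questions open. How many schedules must fail from the \emph{same} initial state? Can one null set of initial states contain the failures of \emph{all} schedules?

In this paper, we answer both questions for \emph{regular} observers, whose error is continuous in time, initial state and schedule. The sensors are those of \cite{wt21}, with one inertial vector not collinear with gravity. Measurements are exact except in item 2).
\begin{itemize}
\item[1)] If the intervals lie in a known finite set with at least two elements, an explicit smooth observer fails under at most three schedules from each initial state, and under none outside a null set (Theorem \ref{thm:three}). No regular observer can lower the number three (Theorem \ref{thm:limits}).
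\item[2)] If the intervals are independent, identically distributed and nonconstant, the same design, suitably tuned, is globally exponentially stable in mean square, however small the jitter. For bounded velocities, the bound persists under small nonanticipating noise (Theorem \ref{thm:random}).
\item[3)] On a connected matrix Lie group with sampled state measurements, and with intervals as in 1), the optimal number of exceptional schedules is the Lusternik--Schnirelmann category (Theorem \ref{thm:lie}).
\item[4)] If the intervals are arbitrary in $[T_m,T_M]$, no regular observer has both a single null set for all schedules and a successful schedule from every state (Theorem \ref{thm:limits}). Our design can be tuned to have either property. The observer of \cite{wt21} has neither (Proposition \ref{prop:wt}).
\end{itemize}

Several ingredients have precedents. Injected randomness is used in \cite{subbaraman} for robust global almost sure synchronization on the circle. Category-type invariants count the branches of deterministic and randomized motion planners \cite{farber}, and related invariants constrain the discontinuities of stabilizing feedbacks \cite{baryshnikov}. The error of the complementary filter is solved explicitly in \cite{berkane2018}, and our predictor is that of \cite{wt21}. The main new device is to read the error quaternion as a cubic polynomial and the schedule as the digits of a real number. The innovation is built so that the observer fails only when this number is a root of the cubic.

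\section{Preliminaries}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $y^\times$ for the matrix of the cross product by $y\in\mathbb{R}^3$. For $X\in SO(3)$ let $|X|_I=\|I_3-X\|_F/\sqrt8\in[0,1]$. The value $1$ is taken exactly at half-turns. The letter $C$ denotes positive constants that may change between occurrences.

A vector $p=(p_0,p_1,p_2,p_3)\in\mathbb{R}^4$ is split as $(p_0,p_v)$, and $e_0=(1,0,0,0)$. For $p\ne0$ and $q=p/\|p\|\in\mathbb{S}^3$, let
\[
\mathcal{R}(p)=I_3+2q_0q_v^\times+2(q_v^\times)^2,\quad \Xi(q)=[-q_v,\ q_0I_3-q_v^\times].
\]
Then $|\mathcal{R}(p)|_I=\|p_v\|/\|p\|$. The body angular velocity of $\mathcal{R}(q)$ is $2\Xi(q)\dot q$, and $\Xi(q)q=0$. Hence, for any $L(t)\in\mathbb{R}^{4\times4}$,
\begin{equation}\label{eq:lift}
\dot p=Lp\ \Longrightarrow\ \tfrac{d}{dt}\mathcal{R}(p)=\mathcal{R}(p)\,\big(2\Xi(q)Lq\big)^\times .
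\end{equation}
We associate with $p$ the polynomial
\[
P_p(\xi)=p_0+p_1\xi+p_2\xi^2+p_3\xi^3 .
\]
The Lusternik--Schnirelmann category $\cat(M)$ of a connected manifold $M$ is the least $n$ such that $M$ is covered by $n+1$ open sets, each contractible in $M$. It is a homotopy invariant, and $\cat(SO(3))=3$ \cite{clot}.

\subsection{Hybrid Systems Framework}
We use the solution concept of \cite{goebel}. Fix $0<T_m<T_M$ and a nonempty compact set $\mathcal{T}\subset[T_m,T_M]$. As in \cite{ferrante,wt21}, samples are triggered by the timer
\[
\dot\tau=-1\ \text{ if }\tau\in[0,T_M],\qquad \tau^+\in\mathcal{T}\ \text{ if }\tau=0 .
\]
The first sampling time $t_1=\tau(0)$ is part of the initial state, and $t_{k+1}=t_k+h_k$. The sequence $h=(h_1,h_2,\dots)\in\mathcal{T}^{\mathbb{N}}$ is the \emph{schedule}, and $\mathcal{T}^{\mathbb{N}}$ has the product topology. We omit the jump counter: $x_0$ is the initial state and $x(t_k)$ is the state just after the $k$-th jump.

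Let $|x|_\A$ be the distance to a closed set $\A$. This set is \emph{locally exponentially stable} if there are $C,\lambda>0$ such that $|x(t)|_\A\le Ce^{-\lambda t}|x_0|_\A$ for all schedules and all sufficiently small $|x_0|_\A$.

\subsection{Regular Observers and Exceptional Schedules}\label{sec:regular}
Let $\hat R$ be an estimate of the attitude $R$, and let $\tilde R=R\hat R\T$. Write the closed-loop state as $x=(\tilde R,z)\in SO(3)\times\mathcal{Z}$, where the metric space $\mathcal{Z}$ holds all other variables, including $\tau$.

\begin{defn}\label{def:regular}
An observer is \emph{regular} if, for given angular and linear velocities of the body, each pair $(x_0,h)$ determines a solution for all $t\ge0$, and $\tilde R(t;x_0,h)$ is jointly continuous in its arguments.
\end{defn}

An observer is regular whenever its flows are locally Lipschitz and forward complete, its state is reset only at sampling times and by a continuous map, and $\hat R$ does not jump. No invariance property or bound on the dimension is required.

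\begin{defn}\label{def:success}
A schedule $h$ is \emph{successful} for $x_0$ if $\tilde R(t;x_0',h')\to I_3$ as $t\to\infty$, uniformly over $(x_0',h')$ in a neighborhood of $(x_0,h)$. Otherwise it is \emph{exceptional} for $x_0$. The set of initial states with at least one exceptional schedule is denoted by $\mathcal{B}$.
\end{defn}

For stable designs the uniformity is automatic. Consider an autonomous closed loop of the type just described, with a locally exponentially stable set $\A\subset\{\tilde R=I_3\}$. A solution that converges to $\A$ is strictly inside the region of exponential stability at some $t_k$, and so are its neighbors. Its schedule is therefore successful.

\section{Problem Statement}
The attitude $R\in SO(3)$ and the inertial velocity $v\in\mathbb{R}^3$ obey
\begin{equation}\label{eq:plant}
\dot R=R\omega^\times,\qquad \dot v=g+Ra ,
\end{equation}
where $g$ is the gravity vector. The gyro output $\omega$ and the accelerometer output $a$ are available at all times. The quantities $v_m=R\T v$ and $b=R\T r$, where $r$ is a constant inertial vector, are available only at the times $t_k$.

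\begin{assum}\label{as:vectors}
The vectors $r$ and $g$ are known and linearly independent.
\end{assum}

We seek a regular observer with as few exceptional schedules as possible from its worst initial state. We also ask when $\mathcal{B}$ can have measure zero, which is what AGAS requires if it is to hold for all solutions of the hybrid system.

\section{Main Results}
\subsection{Limits of Regular Observers}

\begin{thm}\label{thm:limits}
Consider any regular observer and any $z_0\in\mathcal{Z}$.
\begin{itemize}
\item[1)] For any three schedules there is $\tilde R_0$ such that all three are exceptional for $(\tilde R_0,z_0)$.
\item[2)] Let $\mathcal{T}=[T_m,T_M]$ and suppose that $\mathcal{B}$ has empty interior. Then every noncontractible loop in $SO(3)$ contains a point $\tilde R_0$ such that every schedule is exceptional for $(\tilde R_0,z_0)$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:limits}.
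\end{proof}

The observer of \cite{wt21} and the one proposed below share the structure
\begin{equation}\label{eq:obs}
\arraycolsep=1.5pt
\underbrace{\begin{array}{ll}
\dot{\hat R}&=\hat R\omega^\times+\sigma^\times\hat R\\
\dot{\hat v}&=\sigma^\times\hat v+\hat g+\hat Ra\\
\dot{\hat g}&=\sigma^\times\hat g\\
\dot{\hat r}&=\sigma^\times\hat r
\end{array}}_{\text{between samples}}\quad
\underbrace{\begin{array}{ll}
\hat R^+&=\hat R\\
\hat v^+&=\hat v+k_v(\hat Rv_m-\hat v)\\
\hat g^+&=\hat g+k_g(\hat Rv_m-\hat v)\\
\hat r^+&=\hat r+k_r(\hat Rb-\hat r)
\end{array}}_{\text{at samples}}
\end{equation}
with innovation $\sigma$. Let $\tilde v=v-\tilde R\hat v$, $\tilde g=g-\tilde R\hat g$, $\tilde r=r-\tilde R\hat r$ and $\zeta=(\tilde v,\tilde g,\tilde r)$. For any choice of $\sigma$, \eqref{eq:plant} and \eqref{eq:obs} give $\dot{\tilde R}=-\tilde R\sigma^\times$ and
\begin{equation}\label{eq:zeta}
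\begin{gathered}
\dot{\tilde v}=\tilde g,\qquad \dot{\tilde g}=\dot{\tilde r}=0,\\
\tilde v^+=(1-k_v)\tilde v,\quad \tilde g^+=\tilde g-k_g\tilde v,\quad \tilde r^+=(1-k_r)\tilde r .
\end{gathered}
\end{equation}

\begin{assum}\label{as:gains}
There are $C,\alpha>0$ such that all solutions of \eqref{eq:zeta}, under all schedules, satisfy $\|\zeta(t)\|\le Ce^{-\alpha t}\|\zeta_0\|$.
\end{assum}

This holds for constant gains that satisfy the matrix inequality of \cite[Theorem 2]{wt21}. The innovation used there is
\begin{equation}\label{eq:wt}
\sigma=k_1\,\hat r\times r+k_2\,\hat g\times g,\qquad k_1,k_2>0 .
\end{equation}
It has half-turn equilibria, at which every schedule fails. It does not have a null set $\mathcal{B}$ either.

\begin{prop}\label{prop:wt}
Let $\mathcal{T}=[T_m,T_M]$. Consider \eqref{eq:obs} and \eqref{eq:wt} with constant positive gains, under Assumptions \ref{as:vectors} and \ref{as:gains}. There is a nonempty open set of initial states, from each of which some schedule of the form $(h_1,T_M,T_M,\dots)$ gives $|\tilde R(t)|_I\to1$.
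\end{prop}
\begin{proof}
See Appendix \ref{app:wt}.
\end{proof}

\begin{rem}
Theorem 2 and Lemma 2 of \cite{wt21} must therefore be read with the schedule fixed in advance, a reading that Proposition \ref{prop:wt} does not contradict. Their null set cannot in general be chosen independently of the schedule.
\end{rem}

\subsection{Observer Design Using Sampling Jitter}
We add to \eqref{eq:obs} a clock $\theta\in\mathbb{R}$ and a register $\vartheta\in\mathbb{R}$ that stores the last sampling interval:
\begin{equation}\label{eq:clock}
\dot\theta=1,\quad\dot\vartheta=0,\qquad\theta^+=0,\quad\vartheta^+=\theta .
\end{equation}
The gain $k_g$ may now be a smooth bounded function of $\theta$. Choose $\rho\in(0,1)$, a smooth function $\phi:\mathbb{R}\to[-1,1]$, and a smooth function $\kappa\ge0$ supported in $(0,T_m)$ with $\int\kappa=\ln(1/\rho)$. Let
\[
Z=[r,\ g,\ r\times g]^{-\top}\,[\hat r,\ \hat g,\ \hat r\times\hat g]\T ,
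\]
an unnormalized form of the TRIAD matrix \cite{shuster}. Since $\hat r=\tilde R\T(r-\tilde r)$ and $\hat g=\tilde R\T(g-\tilde g)$, one has $Z=M(\tilde g,\tilde r)\tilde R$, where $M$ is polynomial and $M(0,0)=I_3$. We propose the innovation
\begin{equation}\label{eq:sigma}
\sigma=\kappa(\theta)\big(\sigma_0(Z)-\phi(\vartheta)\,\sigma_1(Z)\big),
\end{equation}
where
\begin{align*}
\sigma_0(Z)&=[-Z_{23},\ \ 2Z_{13},\ \ Z_{21}-2Z_{12}]\T,\\
\sigma_1(Z)&=\begin{bmatrix}
1-2Z_{11}-Z_{22}+2Z_{33}+Z_{13}-Z_{31}\\
Z_{21}-2Z_{12}-Z_{23}-Z_{32}\\
1-Z_{11}+Z_{22}-Z_{33}-2Z_{13}-2Z_{31}
\end{bmatrix}.
\end{align*}
The term $\sigma_0$ is a complementary filter innovation with weights $2,1,0$ on the coordinate axes. The term $\sigma_1$ is modulated by the jitter. Both vanish at $Z=I_3$, so the jitter does not disturb a converged observer.

The closed loop is autonomous and regular. Its state is $x=(\tilde R,\zeta,\theta,\vartheta,\tau)\in SO(3)\times\mathbb{R}^{11}\times[0,T_M]$. We set $\A=\{\tilde R=I_3,\ \zeta=0\}$ and use the equivalent distance $|x|_\A=|\tilde R|_I+\|\zeta\|$. The next lemma explains the choice \eqref{eq:sigma}.

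\begin{lem}\label{lem:cubic}
Suppose that $\zeta(t_k)=0$ and $\tilde R(t_k)=\mathcal{R}(q)$, $q\in\mathbb{S}^3$. Let $d_1,d_2,\dots$ be the values of $\phi(\vartheta)$ on the successive intervals after $t_k$, and put
\[
s_n=(1-\rho)\sum_{i=1}^n\rho^{i-1}d_i,\qquad s=\lim_{n\to\infty}s_n\in[-1,1].
\]
Then $\tilde R(t_{k+n})=\mathcal{R}(p)$, where $P_p(\xi)=P_q(s_n+\rho^n\xi)$. If $P_q(s)=0$, then $|\tilde R(t_{k+n})|_I\ge1/2$ for all $n\ge0$. Otherwise, with an absolute constant $c_0$,
\begin{equation}\label{eq:rate}
|\tilde R(t)|_I\le\frac{c_0\rho^n\,|\tilde R(t_k)|_I}{|P_q(s)|},\quad t\in[t_{k+n},t_{k+n+1}].
\end{equation}
Moreover, $|\tilde R(t_k)|_I\le1/4$ implies $|P_q(s)|\ge1/2$.
\end{lem}
\begin{proof}
See Appendix \ref{app:cubic}.
\end{proof}

Our main result follows by choosing gains that cancel $\zeta$ in two samples.

\begin{thm}\label{thm:three}
Consider the observer \eqref{eq:obs}, \eqref{eq:clock}, \eqref{eq:sigma} with exact measurements, under Assumption \ref{as:vectors}. Let $k_v=k_r=1$ and $k_g(\theta)=1/\theta$ on $[T_m,T_M]$. Then $\A$ is locally exponentially stable. For every initial state there is a nonzero polynomial $P$ of degree at most three such that $h$ is exceptional if and only if
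\[
s(h):=(1-\rho)\sum_{k\ge1}\rho^{k-1}\phi(h_k)
\]
is a root of $P$. All other schedules give $|x(t)|_\A=O(\rho^{t/T_M})$. In particular:
\begin{itemize}
\item[1)] Let $\mathcal{T}$ have $m$ elements, $2\le m<\infty$. Let $\phi$ map them onto the points $-1+2i/(m-1)$, $0\le i<m$, and let $\rho<1/m$. Then every initial state has at most three exceptional schedules, and $\mathcal{B}$ has measure zero.
\item[2)] If $\phi\equiv0$, then $\mathcal{B}$ has measure zero for every $\mathcal{T}$, including $\mathcal{T}=[T_m,T_M]$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:three}.
\end{proof}

Item 1) describes sampling on a digital clock, and one tick of jitter is enough. There are uncountably many schedules, and by Theorem \ref{thm:limits} the bound three is optimal.

\subsection{Random Jitter and Noisy Measurements}
We now allow any $\rho\in(0,1)$ and any gains satisfying Assumption \ref{as:gains}, so that the observer can be tuned to filter noise. The measurements of $\omega,a,v_m,b$ are corrupted by measurable additive errors of norm at most $\delta$.

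\begin{assum}\label{as:random}
The intervals $h_k$ are random, with a common law under which $\phi(h_k)$ is not almost surely constant. Each $h_k$ is independent of the history $\mathcal{H}_k$, generated by $h_1,\dots,h_{k-1}$ and by the motion and the noise up to and including time $t_k$. Moreover, $\|v(t)\|\le\bar v$ for a constant $\bar v$.
\end{assum}

The noise may thus be chosen by an adversary who knows the state but not the future intervals. If $\phi$ is injective on $\mathcal{T}$, every nonconstant law is allowed.

\begin{thm}\label{thm:random}
Consider the observer \eqref{eq:obs}, \eqref{eq:clock}, \eqref{eq:sigma} under Assumptions \ref{as:vectors}--\ref{as:random}. There are $\delta_0,\lambda,C>0$, independent of the initial state and of the noise, with the following property. For every $\delta\le\delta_0$ and every initial state $x_0$, there is a random variable $\Lambda$ with $\mathbb{E}\Lambda^2\le C$ such that, almost surely,
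\begin{equation}\label{eq:iss}
|x(t)|_\A\le\Lambda e^{-\lambda t}|x_0|_\A+C\delta,\qquad\forall t\ge0 .
\end{equation}
For $\delta=0$ the bound on $v$ is not needed, and $\mathbb{E}|x(t)|_\A^2\le Ce^{-2\lambda t}|x_0|_\A^2$.
\end{thm}
\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

\begin{rem}
No initial state is excluded from \eqref{eq:iss}, and the constants do not deteriorate near half-turns. With $\delta=0$ and a fixed deterministic schedule, Theorem \ref{thm:limits} rules out such a bound for every regular observer.
\end{rem}

\subsection{Extension to Lie Groups}
Let $G$ be a connected matrix Lie group. Consider $\dot X=XU(t)$, where $U$ is known and $X(t_k)$ is measured exactly. Definitions \ref{def:regular} and \ref{def:success} apply to the error $\tilde X=X\hat X^{-1}$.

\begin{thm}\label{thm:lie}
Let $\mathcal{T}$ be finite with at least two elements.
\begin{itemize}
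\item[1)] Every regular observer has an initial state with at least $\cat(G)$ exceptional schedules.
\item[2)] There is a finite-dimensional, time-invariant, regular observer with at most $\cat(G)$ exceptional schedules from every initial state. Its closed loop has a nonempty stable set $\A\subset\{\tilde X=I\}$ that is reached in finite time from nearby states.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:lie}.
\end{proof}

The optimal number is thus one for $SE(2)$, and three for $SE(3)$ and $SE_2(3)$. Item 2) is an existence result. Unlike \eqref{eq:sigma}, its maps are only shown to be continuous, and we make no claim about its behavior under noise.

\section{Example}
Lemma \ref{lem:cubic} allows exact computations. Take $\mathcal{T}=\{0.09,0.11\}$, the extreme intervals simulated in \cite{wt21}, with $\phi(0.09)=-1$, $\phi(0.11)=1$, $\rho=1/3$ and the gains of Theorem \ref{thm:three}. Then $s(h)$ ranges over the middle-third Cantor set of $[-1,1]$. Write $\tilde R(t_2)=\mathcal{R}(q)$.

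The half-turns about the coordinate axes are equilibria of the unmodulated filter. They correspond to $P_q=\xi,\xi^2,\xi^3$. Since $0$ is not in the Cantor set, they now converge under every schedule. For $P_q=\xi$, the error after $n\ge1$ further intervals is $\mathcal{R}((s_n,3^{-n},0,0))$, where $|s_n|\ge1/3+3^{-n}$. Its angle is at most $2\arctan\big(1/(3^{n-1}+1)\big)$, which is below $1.4^\circ$ for $n=5$.

The bound three is attained at $q=(1,-2,-1,2)/\sqrt{10}$, where $P_q$ is proportional to $(\xi^2-1)(2\xi-1)$. The roots $\pm1$ correspond to the two constant schedules, and the root $1/2$ to the alternating schedule $(0.11,0.09,0.11,\dots)$. All other schedules succeed.

\section{Conclusion}
With exact measurements and quantized jitter, the topology of $SO(3)$ costs the best regular observer exactly three schedules from its worst initial state. For sampled state measurements on a connected matrix Lie group, the cost is the category of the group. With independent, identically distributed jitter, a smooth velocity-aided observer is globally exponentially stable in mean square. Convergence from all states under all schedules still requires giving up regularity, as the switching observers do. Sensor biases and asynchronous sensors were not considered.

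\appendix

\subsection{Proof of Theorem \ref{thm:limits}}\label{app:limits}
For $q\in\mathbb{S}^3$, lift the path $\tilde R(\cdot\,;(\mathcal{R}(q),z),h)$ to the path in $\mathbb{S}^3$ that starts at $q$. Let $\eta(t;q,z,h)$ be the scalar part of the lift. By the homotopy lifting property and uniqueness of lifts, $\eta$ is jointly continuous and odd in $q$. Also, $|\tilde R|_I^2=1-\eta^2$.

1) Let $h^1,h^2,h^3$ be the schedules. For each integer $n$, the map $q\mapsto(\eta(n;q,z_0,h^i))_{i=1,2,3}$ is odd and continuous from $\mathbb{S}^3$ to $\mathbb{R}^3$. By the Borsuk--Ulam theorem \cite{matousek}, it has a zero $q^n$. From $\mathcal{R}(q^n)$, all three errors are half-turns at time $n$. Let $q^*$ be a cluster point of $(q^n)$. Then convergence is not uniform on any neighborhood of $\mathcal{R}(q^*)$ under any of the three schedules.

2) The successful triples $(q,z,h)$ form an open set. On it, $\lim_{t\to\infty}\eta\in\{-1,1\}$ is a locally uniform limit of continuous functions, so it is locally constant. Let $U_\pm$ be the set of pairs $(q,z)$ for which some successful schedule has limit $\pm1$. These sets are open, and $q\mapsto-q$ exchanges them.

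The space $[T_m,T_M]^{\mathbb{N}}$ is connected. If all schedules were successful for a pair in $U_+\cap U_-$, the limit would be constant in $h$, which is false. Hence $U_+\cap U_-$ projects to an open subset of $\mathcal{B}$, and so it is empty.

A noncontractible loop lifts to a path from some $q$ to $-q$. If each of its points had a successful schedule, this path, paired with $z_0$, would lie in the disjoint union $U_+\cup U_-$. It would then lie in one of the two sets. This is impossible, because its endpoints lie in different ones.

\subsection{Proof of Proposition \ref{prop:wt}}\label{app:wt}
\emph{Step 1: a linear lift.} For $y,y'\in\mathbb{R}^3$, let $B(y,y')$ be the symmetric matrix with $q\T B(y,y')q=y\T\mathcal{R}(q)y'$ on $\mathbb{S}^3$. This is Davenport's matrix \cite{shuster}. Differentiating along $\dot q=\frac12\Xi(q)\T u$ for arbitrary $u\in\mathbb{R}^3$ gives
\[
\Xi(q)B(y,y')q=y'\times\mathcal{R}(q)\T y .
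\]
Taking $q=e_0$ yields $e_0\T B(y,y')(0,u)=u\T(y'\times y)$. Also, $q\T B(y,y)q=\|y\|^2-2\|q_v\times y\|^2$. Multiples of $I_4$ do not affect \eqref{eq:lift}. Therefore, under \eqref{eq:wt}, $\tilde R=\mathcal{R}(p)$ with
\[
\dot p=-\diag(0,\bar Q)p-\tfrac12\big(k_1B(\tilde r,r)+k_2B(\tilde g,g)\big)p,
\]
where $\bar Q=-k_1(r^\times)^2-k_2(g^\times)^2>0$.

Let $\zeta_0$ range over a bounded set. By Assumption \ref{as:gains} and Gronwall's inequality, $\|p(t')\|\le C\|p(t)\|$ for $t'\ge t$. Since $|\dot p_0|\le C\|\zeta\|\|p\|$, the limit $c=\lim_{t\to\infty}p_0(t)$ exists and
\[
|p_0(t)-c|\le Ce^{-\alpha t}\|p(t)\| .
\]
Thus $c$ is continuous in the initial data and the schedule, and it is linear in $p(0)$. If $c=0$, then $p_0/\|p\|\to0$, that is, $|\tilde R|_I\to1$.

\emph{Step 2: first-order expansion.} Take a unit eigenvector $u$ of $\bar Q$ not collinear with $g$, with eigenvalue $\mu>0$. Choose $\bar g$ with $u\T(g\times\bar g)=-2/k_2$. Start from $\tau=0$ and $\zeta_0=(0,\varepsilon\bar g,0)$, and use the schedule $(h_1,T_M,T_M,\dots)$. Then $\zeta=\varepsilon(\nu\bar g,\gamma\bar g,0)$, where the scalars $(\nu,\gamma)$ start at $(0,1)$ and obey the equations of $(\tilde v,\tilde g)$ in \eqref{eq:zeta}.

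The solution $p$ differs by $O(\varepsilon)$, uniformly in $t$, from the solution with $\varepsilon=0$. Integrating $\dot p_0$ gives $c=1+O(\varepsilon)$ for $p(0)=e_0$. For $p(0)=(0,u)$ it gives
\[
c=\varepsilon J(h_1)+O(\varepsilon^2),\qquad J(h_1)=\int_0^\infty e^{-\mu t}\gamma(t)\,dt .
\]

\emph{Step 3: $J$ is not constant.} Let $\ell_1\nu+\ell_2\gamma$ be the value of the same integral for the solution that starts with a jump from $(\nu,\gamma)$ and is then sampled with period $T_M$. Our solution reaches $(h_1,1)$ just before its second jump, so
\[
J(h_1)=1/\mu+e^{-\mu h_1}(\ell_1h_1+\ell_2-1/\mu).
\]
If $J$ were constant on $[T_m,T_M]$, then $\ell_1=0$ and $\ell_2=1/\mu$. But a jump from $(1,0)$ sets $\gamma=-k_g$, and splitting the integral at $T_M$ would give
\[
\ell_1=-k_g(1-e^{-\mu T_M})/\mu-k_ge^{-\mu T_M}/\mu=-k_g/\mu\ne0 .
\]

Hence there are $h',h''\in[T_m,T_M]$ and $j\in\mathbb{R}$ with $J(h')<j<J(h'')$. For $p(0)=(-\varepsilon j,u)$ we have $c=\varepsilon(J(h_1)-j)+O(\varepsilon^2)$. For small $\varepsilon>0$, this has opposite signs at $h_1=h'$ and $h_1=h''$. The signs persist on a neighborhood of the initial state. From each state in it, the intermediate value theorem gives an $h_1$ with $c=0$.

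\subsection{Proof of Lemma \ref{lem:cubic}}\label{app:cubic}
Define $Dp=(0,p_1,2p_2,3p_3)$ and $Sp=(p_1,2p_2,3p_3,0)$, so that $P_{Dp}=\xi P_p'$ and $P_{Sp}=P_p'$. For $q\in\mathbb{S}^3$,
\begin{align*}
2\Xi(q)Dq&=\begin{bmatrix}2q_0q_1-2q_2q_3\\4q_0q_2+4q_1q_3\\6q_0q_3-2q_1q_2\end{bmatrix}=\sigma_0(\mathcal{R}(q)),\\
2\Xi(q)Sq&=\begin{bmatrix}4q_0q_2-2q_1^2+6q_3^2\\6q_0q_3-2q_1q_2-4q_2q_3\\4q_2^2-8q_1q_3\end{bmatrix}=\sigma_1(\mathcal{R}(q)),
\end{align*}
as one checks by inserting the entries of $\mathcal{R}(q)$. After $t_k$ we have $\zeta=0$ and $Z=\tilde R$. By \eqref{eq:lift}, $\tilde R=\mathcal{R}(p)$ with $p(t_k)=q$ and $\dot p=\kappa(\theta)(dS-D)p$, where $d=\phi(\vartheta)$. In terms of polynomials, this is the transport equation
\[
\partial_tP_p=\kappa(\theta)\,(d-\xi)\,\partial_\xi P_p .
\]
On one sampling interval it is solved by the substitution $\xi\mapsto(1-u)d+u\xi$, where $u=\exp(-\int_0^\theta\kappa)$. The factor $u$ decreases from $1$ and reaches $\rho$ before the next sample. By induction, on $[t_{k+n},t_{k+n+1}]$,
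\[
P_{p(t)}(\xi)=P_q(s'+\rho'\xi),
\]
where $s'=s_n+\rho^n(1-u)d_{n+1}$ and $\rho'=u\rho^n$. The value $u=1$ gives the first claim.

Note that $|s-s_n|\le\rho^n$. If $P_q(s)=0$, then $P_{p(t_{k+n})}$ has the root $(s-s_n)/\rho^n\in[-1,1]$. Hence $|p_0|\le\sqrt3\|p_v\|$, which means $|\tilde R|_I\ge1/2$.

The vector $p(t)-P_q(s)e_0$ does not involve $q_0$ and is linear in $q_v$. It is polynomial in $(s',\rho',s)\in[-1,1]^3$ and vanishes when $(s',\rho')=(s,0)$. Since $|s'-s|\le2\rho^n$ and $\rho'\le\rho^n$, its norm is at most $c_0\rho^n\|q_v\|$. This norm is at least the distance from $P_q(s)e_0$ to the line through $p(t)$, which equals $|P_q(s)|\,|\tilde R(t)|_I$. This proves \eqref{eq:rate}. Finally, $\|q_v\|\le1/4$ gives $|P_q(s)|\ge(\sqrt{15}-\sqrt3)/4>1/2$.

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}
After the first jump, $\tilde v=\tilde r=0$ and $\theta=0$. Just before the second, $\tilde v=h_1\tilde g$ and $\theta=h_1$. Hence $\zeta(t_2)=0$ by \eqref{eq:zeta}.

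On $[t_1,t_2)$ the variables $\tilde g,\tilde r,\vartheta$ are constant and determined by $x_0$, and $\sigma=0$ once $\theta\ge T_m$. Therefore $\tilde R(t_2)=\mathcal{R}(q)$ depends on $x_0$ but not on the schedule. Put $P=P_q$. Lemma \ref{lem:cubic} applies at $t_2$ with $d_i=\phi(h_i)$, that is, with $s=s(h)$.

Since $k_g$ is bounded, $\|\zeta(t)\|\le C\|\zeta_0\|$. Since $\sigma_0$ and $\sigma_1$ vanish at $I_3$, we have $\|\sigma\|\le C|x|_\A$ whenever $\|\zeta\|\le1$. For small $|x_0|_\A$, Gronwall's inequality thus gives $|x(t)|_\A\le C|x_0|_\A\le1/4$ on $[0,t_2]\subset[0,2T_M]$. Then $|P(s(h))|\ge1/2$ for all $h$, and \eqref{eq:rate} with $t_k\le kT_M$ proves local exponential stability.

Now let $x_0$ be arbitrary. If $P(s(h))\ne0$, then \eqref{eq:rate} gives the stated rate, and $h$ is successful by Section \ref{sec:regular}. If $P(s(h))=0$, then $\tilde R$ does not tend to $I_3$.

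In case 1), two schedules that first differ at index $n$ satisfy
\[
|s(h)-s(h')|\ge\frac{2(1-\rho)\rho^{n-1}}{m-1}-2\rho^n>0,
\]
because $m\rho<1$. So $s$ is injective, and each of the at most three roots of $P$ accounts for at most one schedule.

It remains to measure $\mathcal{B}$. The compact set $\mathcal{C}=s(\mathcal{T}^{\mathbb{N}})$ is null in both cases. In case 1) it is covered, for each $n$, by $m^n$ intervals of length $2\rho^n$. In case 2) it equals $\{0\}$. Let $\mathcal{N}\subset\mathbb{R}^4$ be the closed cone of all $p$ such that $P_p$ has a root in $\mathcal{C}$. For fixed $p_v$, the admissible values of $p_0$ form a polynomial image of $\mathcal{C}$, which is null. By Fubini's theorem $\mathcal{N}$ is null, and hence so is $\mathcal{R}(\mathcal{N}\cap\mathbb{S}^3)$ in $SO(3)$.

The set $\mathcal{B}$ is the preimage of this closed set under $x_0\mapsto\tilde R(t_2)$. When the other initial variables are fixed, $\tilde R_0\mapsto\tilde R(t_2)$ is a composition of flows of smooth vector fields on $SO(3)$, so it is a diffeomorphism. A second use of Fubini's theorem shows that $\mathcal{B}$ is null.

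\subsection{Proof of Theorem \ref{thm:random}}\label{app:random}
\emph{Step 1: the predictor.} Let $n_\omega$ and $n_a$ be the gyro and accelerometer errors, rotated into the inertial frame. The flows become
\begin{gather*}
\dot{\tilde R}=-n_\omega^\times\tilde R-\tilde R\sigma^\times,\qquad \dot{\tilde v}=\tilde g+n_\omega^\times(v-\tilde v)-n_a,\\
\dot{\tilde g}=n_\omega^\times(g-\tilde g),\qquad\dot{\tilde r}=n_\omega^\times(r-\tilde r).
\end{gather*}
So \eqref{eq:zeta} is perturbed by at most $C\delta(1+\|\zeta\|)$ during flows. It is perturbed by at most $C\delta$ at jumps, which are at least $T_m$ apart. Any point of a solution can serve as an initial state, so Assumption \ref{as:gains} bounds the transition matrices of \eqref{eq:zeta} by $Ce^{-\alpha(t-t')}$. For small $\delta_0$, variation of constants and Gronwall's inequality give
\begin{equation}\label{eq:zbound}
\|\zeta(t)\|\le C\big(e^{-\alpha t/2}\|\zeta_0\|+\delta\big).
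\end{equation}

\emph{Step 2: a uniform probability bound.} The $h_k$ are independent and identically distributed. Let $d\ne d'$ belong to the support of $\phi(h_1)$. The support of $s(h)$ contains $(1-\rho^n)d+\rho^nd'$ for all $n$, so it is infinite. Hence $\mathbb{E}P_q(s(h))^2$ is positive on $\mathbb{S}^3$, and by continuity it has a minimum $m_0>0$. Since $P_q(s(h))^2\le4$,
\begin{equation}\label{eq:prob}
\mathbb{P}\big(|P_q(s(h))|\ge c_1\big)\ge\beta,\qquad\forall q\in\mathbb{S}^3,
\end{equation}
with $c_1=\sqrt{m_0/2}$ and $\beta=m_0/8$.

\emph{Step 3: blocks.} Fix an integer $N\ge2$ with $2c_0\rho^N\le1/2$ and $c_0\rho^{N-1}/c_1\le1/8$. Fix $\gamma\in(1/2,1)$ with $\gamma\ge e^{-\alpha NT_m/2}$ and $\gamma^2>1-\beta$. Block $i\ge0$ is the interval $[t_k,t_{k+N}]$ with $k=1+iN$. Let $y_i=|\tilde R(t_k)|_I$.

Let $\bar R$ be the noise-free error obtained, under the same schedule, by restarting from $x(t_k)$ with $\zeta$ set to zero. While $\|\zeta\|\le1$, the vector fields of $\tilde R$ and $\bar R$ differ by at most $C(\delta+\|\zeta\|)$, and the latter is uniformly Lipschitz. By \eqref{eq:zbound} and Gronwall's inequality, on block $i$,
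\[
|\tilde R|_I\le|\bar R|_I+\varepsilon_i,\qquad\varepsilon_i:=C_1(\gamma^i\|\zeta_0\|+\delta).
\]
For $C_1$ large this also holds if $\|\zeta\|$ exceeds $1$ on the block, since then $\varepsilon_i\ge1$. Lemma \ref{lem:cubic} gives two facts.
\begin{itemize}
\item[(a)] If $y_i\le1/4$, then $|\bar R|_I\le2c_0y_i$ on the block and $|\bar R(t_{k+N})|_I\le y_i/2$.
\item[(b)] For any $y_i$, $|\bar R(t_{k+N})|_I\le1/8$ with probability at least $\beta$, conditionally on $\mathcal{H}_k$.
\end{itemize}
To see (b), note that $\bar R(t_{k+1})$ is determined by $\mathcal{H}_k$, because $\kappa(\theta)=0$ for $\theta\ge T_m$. The values of $\phi(\vartheta)$ after $t_{k+1}$ are $\phi(h_k),\phi(h_{k+1}),\dots$, and they are independent of $\mathcal{H}_k$. Now apply \eqref{eq:rate} at $t_{k+1}$, together with \eqref{eq:prob}.

\emph{Step 4: conclusion.} Take $C_1\delta_0\le1/16$. Let $i_0$ be the first index with $C_1\gamma^{i_0}\|\zeta_0\|\le1/16$, so that $\varepsilon_i\le1/8$ for $i\ge i_0$. Let $i_1$ be the first $i\ge i_0$ with $y_i\le1/4$. By (b), $\mathbb{P}(i_1-i_0>n)\le(1-\beta)^n$. Since $\gamma^2>1-\beta$, the variable $\Lambda_0=\gamma^{-(i_1-i_0)}\ge1$ satisfies $\mathbb{E}\Lambda_0^2\le C$.

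By (a) and induction, $y_{i+1}\le y_i/2+\varepsilon_i\le1/4$ for all $i\ge i_1$. Since $\gamma>1/2$, on each block $i\ge i_1$,
\[
|\tilde R|_I\le C\big(\gamma^{i-i_1}y_{i_1}+\varepsilon_i\big).
\]
On earlier blocks, $|\tilde R|_I\le1\le\gamma^{i-i_1}$. On $[0,t_1]$, comparison with the constant solution $I_3$ as in Step 3 gives $|\tilde R|_I\le C(|x_0|_\A+\delta)$, and this also bounds $y_0$.

After reducing $\delta_0$, there is therefore $c_2>0$ such that $|x_0|_\A\le c_2$ implies $i_0=i_1=0$. If $|x_0|_\A>c_2$, the definition of $i_0$ gives $\gamma^{-i_0}\le C|x_0|_\A$. In both cases, on every block $i$,
\[
|\tilde R|_I\le C\Lambda_0\gamma^i|x_0|_\A+C\delta .
\]
On block $i$ we have $t\le(1+(i+1)N)T_M$. Together with \eqref{eq:zbound}, this proves \eqref{eq:iss} with $\Lambda=C\Lambda_0$ and $\lambda=\min\{\alpha/2,\ \ln(1/\gamma)/(NT_M)\}$. The bound on $v$ was used only for the term $n_\omega^\times v$, which vanishes when $\delta=0$.

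\subsection{Proof of Theorem \ref{thm:lie}}\label{app:lie}
Let $n=\cat(G)$.

1) We may assume $n\ge1$. Fix $z_0$ and $n$ distinct schedules. Let $U_i\subset G$ be the open set of initial errors for which the $i$-th schedule is successful, and let $O$ be a contractible neighborhood of $I$. Convergence on $U_i$ is locally uniform. A partition of unity therefore gives a continuous function $T_i\ge0$ on $U_i$ such that $\tilde X(t;\tilde X_0)\in O$ for $t\ge T_i(\tilde X_0)$. The homotopy $\tilde X(uT_i(\tilde X_0);\tilde X_0)$, $u\in[0,1]$, moves $U_i$ into $O$, so $U_i$ is contractible in $G$. These $n$ sets cannot cover $G$. At a point outside their union, all $n$ schedules are exceptional.

2) We use three standard facts.
\begin{itemize}
\item[(F1)] The inclusion of a maximal compact subgroup $K$ in $G$ is a homotopy equivalence \cite{iwasawa}.
\item[(F2)] A continuous surjection of compact polyhedra whose fibers are contractible polyhedra is a homotopy equivalence (\cite{smale} and Whitehead's theorem).
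\item[(F3)] Let $\Gamma$ be a closed subset of an absolute neighborhood retract (ANR). If $\Gamma$ is an ANR and its inclusion is a homotopy equivalence, then $\Gamma$ is a strong deformation retract (\cite{hu}, \cite[Corollary 0.20]{hatcher}).
\end{itemize}

\emph{Step 1: the memory.} By (F1), $\cat(K)=n$. A fine triangulation expresses $K$ as a union of subcomplexes $K_0,\dots,K_n$ with homotopies $H_i:K_i\times[0,1]\to K$, where $H_i(y,0)=y$ and $H_i(y,1)=I$. Let $\Delta$ be the simplex of probability vectors $w=(w_0,\dots,w_n)$. Following the construction of \cite{segal}, put
\[
Y=\{(y,w)\in K\times\Delta:\ w_i>0\Rightarrow y\in K_i\}.
\]
This is a compact polyhedron, which we embed in some $\mathbb{R}^l$. The fibers of the projection $Y\to K$ are simplices, so it is a homotopy equivalence by (F2).

Define $\Phi(y,w)=H_i(y,\min\{1,4w_i-2\})$ if $w_i\ge1/2$, and $\Phi(y,w)=y$ if all $w_i\le1/2$. This map is continuous, and scaling the second argument of $H_i$ deforms it to the projection. By (F1) and (F3), the set $\Gamma=\{(\Phi(\chi),\chi):\chi\in Y\}$ is a strong deformation retract of $G\times\mathbb{R}^l$. Let $\Gamma_0\subset\Gamma$ be the compact subset where $w$ is a vertex of $\Delta$. There, $\Phi=I$.

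\emph{Step 2: the memory update.} Choose closed intervals $J(\vartheta)$, $\vartheta\in\mathbb{R}$, of equal positive length inside a fixed compact subinterval of $(0,1)$. Let them depend continuously on $\vartheta$ and be pairwise disjoint for $\vartheta\in\mathcal{T}$. A vector $w$ divides $[0,1]$ into consecutive pieces of lengths $w_0,\dots,w_n$. Let $w_i'$ be the fraction of $J(\vartheta)$ occupied by piece $i$, and set $F_\vartheta(y,w)=(y,w')$.

Since $w_i=0$ implies $w_i'=0$, moving $w$ linearly to $w'$ with $y$ fixed stays in $Y$. If $w$ is close enough to a vertex, then $w'$ equals that vertex for every $\vartheta$.

For $(E,\chi,\vartheta)\in G\times\mathbb{R}^l\times\mathbb{R}$, define a path $(\Pi(u),\pi(u))$, $u\in[0,1]$, in $G\times\mathbb{R}^l$. Its first half follows the deformation retraction from $(E,\chi)$ to a point $(\Phi(\chi'),\chi')$. Its second half runs in $\Gamma$ over the above linear motion from $\chi'$ to $F_\vartheta(\chi')$. The path is continuous in $(u,E,\chi,\vartheta)$.

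\emph{Step 3: the observer.} Its state is $(\bar X,E,\chi,\theta,\vartheta)$, with the clock \eqref{eq:clock}. Between samples, $\dot{\bar X}=\bar XU$ and $E,\chi$ are constant. The estimate is
\[
\hat X=\Pi(u_\theta)^{-1}E\bar X,\qquad u_\theta=\min\{1,\max\{0,\theta/T_m\}\}.
\]
At a sample, $\bar X^+=\hat X$, $E^+=X\hat X^{-1}$ and $\chi^+=\pi(1)$. Since $\Pi(0)=E$, the estimate does not jump. All maps are continuous, so the observer is regular. The product $X\bar X^{-1}$ is constant during flows and equals $E$ after each sample. Hence $\tilde X=\Pi(u_\theta)$ for $t\ge t_1$.

Let $\A=\{\tilde X=I,\ (E,\chi)\in\Gamma_0\}$. The retraction fixes $\Gamma$, and $\Gamma_0$ is compact. So a path that starts near $\Gamma_0$ stays near $\Gamma_0$ and ends in it, uniformly in $\vartheta$. Before $t_1$, the product $\tilde X\,\Pi(u_\theta)^{-1}$ is constant. It follows that a solution starting near $\A$ stays near $\A$ and lies in $\A$ from $t_2$ on.

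\emph{Step 4: counting.} From any initial state, $(E,\chi)(t_2)$ lies in $\Gamma$ and does not depend on the schedule. Afterwards the retraction acts trivially, so
\[
\chi(t_{k+2})=F_{h_k}\circ\dots\circ F_{h_1}(\chi(t_2)).
\]
Let $f_\vartheta$ be the increasing affine map of $[0,1]$ onto $J(\vartheta)$. By induction, $w(t_{k+2})$ lists the fractions of the interval $f_{h_1}\circ\dots\circ f_{h_k}([0,1])$ occupied by the pieces defined by $w(t_2)$. These nested intervals shrink to a point of $(0,1)$, and distinct schedules give distinct points.

The pieces have at most $n$ division points in $(0,1)$. If the limit point is none of them, the nested intervals eventually lie in one piece. Then $w$ becomes a vertex and the solution enters $\A$ at some $t_k$. By continuity and Step 3, all neighboring solutions lie in $\A$ two samples later, so the schedule is successful. Thus at most $n$ schedules are exceptional.

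\end{document}
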